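# Poisoning the Sketch: The Certified Radius of SparseFed with FetchSGD Can Grow Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

SparseFed defends federated learning against model poisoning by combining norm clipping with top-$k$ sparsification and error feedback. Its communication-efficient version, FetchSGD, keeps the error memory in a Count Sketch and was stated to inherit the same certified radius. We show that it does not.

Consider a random sketch of width $b$ and depth $r$ in dimension $d$, and a server that subtracts each update from its memory, as in the published pseudocode. Suppose that $k$ is a multiple of four, $b$ is at most a small power of $d$, and $r$ is large enough for the usual recovery analysis but at most a small multiple of $\log d$. Then, for every learning task, with high probability, attackers holding a $d^{-1/3}$ fraction of the devices can make the displacement of the model grow like $\exp(\Omega(kT/(b\log(b/k))))$ over $T\le\exp(d^{1/10})$ rounds. The attackers know the hash functions and the honest aggregate, and they obey the clipping bound.

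At logarithmic depth and for sufficiently large $b/k$, we prove a certificate with exponent $O(kT/b)$, so the lower bound is tight up to the factor $\log(b/k)$ in the exponent. Extracting the $k$ coordinates one at a time restores a radius that is linear in $T$.

## 1 INTRODUCTION

In cross-device federated learning, compromised devices can upload whatever updates they like. A defense can be measured by its *certified radius*, the largest distance that such devices can create between the poisoned and the benign model (Xie et al., 2021). Panda et al. (2022) split this radius into an additive error, which clipping controls, and a propagation error, which arises because honest gradients respond to a changed model. Their defense, SparseFed, uses top-$k$ sparsification to reduce the second part. When gradients do not depend on the model, their radius is linear in the number of rounds.

Exact top-$k$ needs dense uploads. Panda et al. therefore also implement SparseFed with FetchSGD (Rothchild et al., 2020), where devices upload Count Sketches and the server stores its error memory as a sketch. They reason that this version inherits the guarantee because the sketch recovers heavy coordinates.

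Recovery, however, concerns one vector that is independent of the hash functions. In FetchSGD every device knows the hash functions, and the decoder's output is fed back into its input in every round.

**Contributions.** We show that this feedback loop is a separate source of exponential propagation error.

- **Lower bound (Theorem 1).** For the sketch parameters in Assumption 1, the certified radius against an informed attacker grows exponentially. This holds for every gradient oracle, including the zero oracle, once the attacker's budget is a $d^{-1/3}$ fraction of the clipping bound. The parameters include accurate sketches of size $O(k\log d)$.
- **Upper bound (Theorem 2).** We prove a certified radius for sufficiently wide sketches. At logarithmic depth the two exponents agree up to $\log(b/k)$. When $b/k$ is a large constant, the radius grows like $2^{\Theta(T)}$.
- **Repair (Proposition 1).** If the server re-estimates after each extracted coordinate, the radius is linear in $T$ for every sketch of odd depth.

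The lower bound is the main result. It applies even when the hash functions have no small harmful collision. The attacker instead finds a periodic schedule inside the random hash functions, along which the server triples its own memory.

## 2 SKETCHED SPARSEFED

We first set up the protocol and its certified radius, and then state our results. Proofs are in Appendix A.

### 2.1 Certified radius for a sketched protocol

**Notation:** Logarithms are natural. A Count Sketch (Charikar et al., 2002) has $r=2g+1$ rows of $b$ buckets each. A *port* is a bucket together with a sign. In a table $s\in\mathbb R^{r\times b}$, the port $(B,\sigma)$ *reads* $\sigma s_B$. Its *opposite* is $(B,-\sigma)$.

Each coordinate $i\in[d]$ has one port in each row, chosen uniformly and independently. The sketch $Sx$ is obtained by adding $\sigma x_i$ to bucket $B$, for every coordinate $i$ and each of its ports $(B,\sigma)$. The estimate $U(s)_i$ is the median of the $r$ readings of $i$.

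The honest part of the aggregate in round $t$ is $u_t=\mathcal G(\theta_{t-1},t)$, where the gradient oracle satisfies $\|\mathcal G\|_2\le L$. Random minibatches that are independent of $S$ are covered by conditioning on them.

**Algorithm 1 (SparseFed with FetchSGD).** Fix a learning rate $\lambda>0$ and a momentum $\beta\in[0,1)$. Start from $v_0=s_0=0$ and iterate

$$
\begin{aligned}
v_t&=\beta v_{t-1}+S(u_t+\epsilon_t), & z_t&=s_{t-1}+\lambda v_t,\\
\Delta_t&=\operatorname{top}_k(U(z_t)), & s_t&=z_t-S\Delta_t,\qquad \theta_t=\theta_{t-1}-\Delta_t .
\end{aligned}
$$

Ties are broken by any fixed rule. The benign run has $\epsilon_t=0$.

**Definition 1 (Poisoning attack).** An attack with budget $\rho$ is any sequence with $\|\epsilon_t\|_2\le\rho$. It may depend on $S$ and $\mathcal G$.

**Remark 1.** A fraction $p$ of devices clipped to norm $L$ has budget $\rho=pL$. Panda et al. use both this $\ell_2$ budget and an $\ell_1$ budget. An attack with $\ell_2$ budget $\rho/\sqrt d$ has $\ell_1$ budget $\rho$, so our results for the zero oracle apply to either convention.

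**Definition 2 (Certified radius).** The optimal certified radius $R_T(\rho)$ is the supremum, over attacks with budget $\rho$, of the $\ell_1$ distance between the poisoned and benign models after $T$ rounds.

**What exact top-$k$ certifies.** If $S$ and $U$ are replaced by the identity, then $\|z_t\|_1=\|s_t\|_1+\|\Delta_t\|_1$. The model therefore moves by at most $\lambda\sum_t\|v_t\|_1$, and for every oracle

$$
R_T(\rho)\le R_T^{\rm clip}:=\frac{\lambda T\sqrt d\,(2L+\rho)}{1-\beta}. \tag{1}
$$

The bound of Panda et al. is also linear in $T$ when the oracle has Lipschitz constant zero. A sketch can violate every linear bound, and at small depth this is easy to see.

**Example 1 (One poisoned update against a shallow sketch).** Let $\mathcal G=0$, $\beta=0$ and $k\ge3$. Suppose that three coordinates have the same ports in $g+1$ rows, and that no other coordinate meets their buckets in $g+1$ rows. The attacker sends $\rho e_i$ once, with $i$ one of the three.

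All three are then estimated as $\lambda\rho$, and all three are subtracted. Each round multiplies the shared readings by $-2$, so
$$\|\Delta_t\|_1=3\cdot2^{t-1}\lambda\rho .$$

For fixed $r$, such a triple exists with probability $1-o(1)$ when $b^{(r+1)/3}\ll d\ll b^{(r+1)/2}$ (Appendix A.6).

### 2.2 Security analysis

Adding rows removes the collision in Example 1. Our main theorem shows that it need not remove the exponential growth.

**Assumption 1 (Sketch parameters).** Fix $\alpha\in(0,1]$ and put $\eta=\alpha/200$. The integer $k$ is a positive multiple of four, $k<b\le d^\eta$, and $r$ is odd with

$$
(2+\alpha)\frac{\log d}{\log(b/k)}\le r\le\eta\log d .
$$

These sketches are accurate. For each fixed $x$, with probability $1-o(1)$,

$$
\|U(Sx)-x\|_\infty\le\|x-\operatorname{top}_k(x)\|_2/\sqrt k . \tag{2}
$$

The assumption allows $b=Ck$ and $r=\Theta(\log d)$ for a large constant $C$. Here and below, $o(1)$ refers to $d\to\infty$ with $\alpha$ fixed.

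**Theorem 1 (Exponential lower bound).** Under Assumption 1, fix any initial model and any oracle bounded by $L\ge0$ before the sketch is drawn. Let $\rho>0$ satisfy $\rho\ge Ld^{-1/3}$. There is an integer $P\le(b/k)\log(b/k)$ such that, with probability $1-o(1)$ over the sketch,

$$
R_T(\rho)\ \ge\ k\lambda\rho\cdot3^{\lfloor (T-1)/P\rfloor}\qquad\text{for all }1\le T\le\exp(d^{1/10}).
$$

For the zero oracle, the bound holds for every $\rho>0$ and every $T\ge1$.

The next theorem limits how fast the radius can grow. It does not need Assumption 1.

**Theorem 2 (A certificate for the sketched protocol).** Let $r$ be odd, put $n_0=\lfloor2^{-8}b\,d^{-16/r}\rfloor$, and suppose $k\le n_0$. With probability at least $1-2/d$, simultaneously for all bounded oracles, all $\rho$ and all $T$,

$$
R_T(\rho)\le5^{\,1+2kT/n_0}\,R_T^{\rm clip}.
$$

**Corollary 1.** Fix $\alpha$, $\beta$ and $\eta'\in(0,\eta)$. There is a constant $C$ with the following property. Under the hypotheses of Theorem 1, if $r\ge\eta'\log d$ and $b\ge Ck$, then with probability $1-o(1)$,

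$$
\frac{kT}{C\,b\log(b/k)}\ \le\ \log\frac{R_T(\rho)}{\lambda\rho}\ \le\ \frac{CkT}{b}
\qquad\text{for all }\ \frac bk\log d\le T\le\exp(d^{1/10}).
$$

*In this range, a wider sketch only postpones the failure. The time needed to triple the radius is $b/k$, up to a logarithm.*

### 2.3 Restoring a linear radius

The attack depends on the server subtracting several estimates at once. In the *sequential* variant, the server repeats the following step $k$ times per round: it takes a coordinate $i$ with the largest $|U(z)_i|$, adds $U(z)_ie_i$ to $\Delta_t$, and subtracts $U(z)_iSe_i$ from $z$. Uploads are unchanged, and $\Delta_t$ is still $k$-sparse.

**Proposition 1.** For every sketch of odd depth and every bounded oracle, the sequential variant has $R_T(\rho)\le r\,R_T^{\rm clip}$. In particular, this holds for Algorithm 1 with $k=1$.

## 3 THE ATTACK

This section explains the construction informally.

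**Steering by ties.** Suppose that many buckets hold exactly $\pm h$. Many coordinates then have estimates of magnitude exactly $h$, and a small perturbation decides which $k$ of them the server selects. The cost of steering does not grow with $h$.

**Where the gain comes from.** A coordinate has estimate $h$ when $g+1$ of its ports read $h$. Subtracting it empties those buckets and fills at most $g$ others, which is a net loss. But if two selected coordinates share a port, its reading goes from $h$ to $-h$, and the opposite port can be used in the next round. Rows used in this way are never emptied. We call them *clock rows*. With enough of them, the server fills more buckets than it empties.

**Raising the level.** The surplus must be stored in buckets of value $3h$. These buckets threaten the steering, because they help unwanted coordinates beat the ties. We therefore store the surplus only on the ports of one special family of coordinates, the *launch*. The launch uses nearly as many clock rows as the random hash functions allow, so it needs stored values in too few rows to help outsiders.

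**Closing the cycle.** The launch fills a set of output buckets. *Pump* stages use these to recharge the launch at level $3h$. A *reset* stage erases the outputs and raises the clocks. The memory is then exactly three times what it was. Exactness matters, since a residue proportional to $h$ would eventually exceed the attacker's budget. We obtain it from perfect matchings in random hypergraphs.

## 4 Related Work

**Certified robustness and error feedback:** We use the framework of Xie et al. (2021) and Panda et al. (2022). Beznosikov et al. (2020) show that distributed top-1 compression can diverge exponentially without error feedback. With exact error feedback (Stich et al., 2018) and clipping, (1) rules this out. Rothchild et al. (2020) report that zeroing buckets, in place of the subtraction in their pseudocode, stabilizes their experiments. Theorem 1 proves that the subtraction rule can be unstable even for accurate sketches.

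**Attacks on sketches:** Short linear sketches cannot give $\ell_2$ guarantees for all inputs at once (Cohen, Dahmen and DeVore, 2009). The same geometry lets our attacker cancel the honest sketch cheaply, and we claim no novelty for that step. Hardt and Woodruff (2013), Cohen et al. (2022), and Cohen and Stemmer (2026) find bad inputs without knowing the seed; Woodruff and Zhou (2026) survey the area. Those attacks force a wrong answer to a query. Ours knows the seed and turns bounded inputs into exponentially growing outputs. We know of no earlier lower bound of this kind for FetchSGD.

**Sparse recovery:** Iterated median decoding appears in Sparse Matching Pursuit (Berinde, Indyk and Ružić, 2008). Theorem 2 adapts the collision counting used there and by Berinde et al. (2008). The sequential update and its $\ell_1$ potential come from Berinde and Indyk (2009). Overshoot from simultaneous updates is familiar in parallel coordinate descent (Bradley et al., 2011).

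**Random hypergraphs:** Lemma 1 follows the way Frankston et al. (2021) derive the perfect matching theorem of Johansson, Kahn and Vu (2008) from spread distributions.

## 5 Discussion

Accurate recovery of heavy coordinates does not carry a certified radius over from top-$k$ to its sketch. Exact error feedback never releases more mass than it has received, whereas parallel median decoding can create mass. In the range of Corollary 1, we have determined the rate of this creation up to a logarithm. We leave open whether exponential growth persists at depth $C\log d$ for large $C$.

---

# Supplemental Material

Appendices A.1–A.4 prove Theorem 1. Appendix A.5 proves Theorem 2 and Corollary 1, and Appendix A.6 proves the remaining statements. Appendix B lists limitations.

## A Proofs

### A.1 Finding prescribed patterns in a random sketch

In A.1–A.4, Assumption 1 holds and $d$ is sufficiently large. Put

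$$
\ell=\frac{\log d}{\log(b/k)}\ge\frac1\eta,\qquad
\ell_1=\lfloor\ell/10\rfloor,\qquad
\ell_2=\lfloor(1-10\eta)\ell\rfloor,\qquad
\varphi=g+1-\ell_2 .
$$

Let $N$ be the largest even integer with $Nk\le b\,d^{-1/(2r)}$, and let $n=Nk$. Since $b/k=d^{1/\ell}\ge d^{2/r}$ and $d^{1/r}\ge e^{200}$,

$$
N\ge d^{1/r}\ge4,\qquad \tfrac12d^{-1/(2r)}\le n/b\le d^{-1/(2r)}\le\tfrac1{10}. \tag{3}
$$

We also have $e^r\le d^\eta$ and

$$
d^{-1+10\eta}\le(k/b)^{\ell_2}\le d^{-1+11\eta},\qquad
\varphi\ge\frac r2-\frac r{2+\alpha}\ge\frac{\alpha r}6,\qquad
4\le2\ell_1\le\ell_2\le g. \tag{4}
$$

A *stage* is a sequence of $n$ distinct coordinates, cut into $N$ consecutive *batches* of size $k$. A *pattern* imposes one of three conditions on each row.

- **Timed:** each batch uses a prescribed list of $k$ ports, in any order.
- **Pooled:** the whole stage uses a prescribed list of $n$ ports, in any order.
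- **Free:** the stage uses one bucket from each of $n$ fixed disjoint groups of $\lfloor b/n\rfloor$ buckets.

A port may occur at most four times in a list.

We use the following consequence of Theorem 1.1 of Frankston et al. (2021).

**Spread theorem.** There is a universal constant $C_0$ with the following property. Let $X$ be a random $n$-element subset of a finite set $\Omega$, with $n\ge2$, such that $\Pr(A\subseteq X)\le\tau^{|A|}$ for all $A\subseteq\Omega$. Keep each element of $\Omega$ independently with probability at least $C_0\tau\log n$. Then, with probability at least $1/2$, the kept set contains a set in the support of $X$.

**Lemma 1.** Consider a pattern that has either $\ell_2$ timed rows with all others free, or at most $\ell_1$ timed rows with all others pooled. A given set of $\lfloor d/2\rfloor$ coordinates contains a stage with this pattern with probability at least $1-1/d$.

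*Proof.* Number the positions of a stage by $[n]$. In a timed row, call each batch a *block*. In any other row, let $[n]$ be a single block. Write $n_j\in\{k,n\}$ for the block size in row $j$.

Attach to each position $a$ a set $A_{a,j}$ of ports. In a timed or pooled row, these are the entries of the block's list, one per position. In a free row, $A_{a,j}$ consists of all ports of the $a$-th group. The size $\xi_j$ of these sets is $1$ or $2\lfloor b/n\rfloor$, respectively. Within a block, each port lies in at most four of them.

Let $\Omega$ consist of the labels $(a,a_1,\dots,a_r)$ in which $a_j$ and $a$ share a block of row $j$. Independent uniform block-preserving permutations $\psi_j$ define

$$X=\{(a,\psi_1(a),\dots,\psi_r(a)):a\in[n]\}.$$

Because $(n_j-q)!/n_j!\le(e/n_j)^q$, the spread condition holds with $\tau=\prod_j(e/n_j)$. At least $g\ge r/3$ rows have $n_j=n$, so (3) gives $\tau\le d^{\eta-1/3}$.

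We now label coordinates at random. A coordinate first picks a uniform $a\in[n]$. In each row $j$ it then picks at most one position: each $a_j$ in the block of $a$ whose set $A_{a_j,j}$ contains its port is picked with probability $1/4$. If it picks a position in every row, it receives the resulting label. Each label has probability

$$
\frac1n\prod_j\frac{\xi_j}{8b}=\frac{\tau\omega}{n},\qquad\text{where }\ \omega=\prod_j\frac{n_j\xi_j}{8eb}.
$$

If all labels of some value of $X$ occur, their owners are distinct and form the required stage.

For the first kind of pattern, $\omega\ge(8e)^{-r}d^{-1+10\eta}$. For the second, $\omega\ge(16e)^{-r}d^{-1/10-1/2}$. In both cases $\omega\ge d^{-1+6\eta}$.

Take a Poisson number of coordinates with mean $\mu=d^{1-3\eta}$. The labels then occur independently. Since $n\le d^\eta$ and $d^{2\eta}\tau\le1$, each occurs with probability at least

$$1-e^{-d^{2\eta}\tau}\ge d^{2\eta}\tau/2\ge C_0\tau\log n .$$

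So a stage exists with probability at least $1/2$. By Markov's inequality, $\lceil4\mu\rceil$ coordinates contain one with probability at least $1/4$. The given set contains at least $d^{2\eta}$ disjoint groups of this size, and $(3/4)^{d^{2\eta}}\le1/d$. ∎

### A.2 A schedule that triples the memory

*Firing* a batch $I$ at level $h>0$ replaces $s$ by $s-hS\mathbf 1_I$. Each use of a port lowers its reading by $h$ and raises the reading of its opposite by $h$. For a set $A$ of ports, $\bar A$ is the set of their opposites, and $qA$ lists each port of $A$ exactly $q$ times. The sign $+$ concatenates lists.

Divide the rows into three kinds:

- *clock rows* $1,\dots,\ell_2$;
- the $\varphi$ *fuel rows* $\ell_2+1,\dots,g+1$;
- the remaining $g$ *output rows*.

In each clock row fix a set $K_j$ of $k/2$ ports on distinct buckets. A clock row *alternates* if it is timed, with list $2K_j$ in odd batches and $2\bar K_j$ in even batches. If $K_j$ initially reads $h$, then every port used in such a row reads $h$ when it is used. After an even number of batches, $K_j$ reads $h$ again.

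For each pattern below we take the lexicographically first stage that has it. The launch comes from the first half of the coordinates, and every other stage from the second half. We also name the *voting rows* of each batch. The ports of the batch in those rows are its *voting ports*.

**Launch.** All clock rows alternate, and all other rows are free. The clock and fuel rows vote.

Let $F_j$ be the ports of the launch in fuel row $j$. Let $O_j$ be the *opposites* of its ports in output row $j$. In every row choose, by a fixed rule, a set $X_j$ of $n$ ports on distinct buckets not used by $K_j$, $F_j$ or $O_j$. There is room by (3). The *null list* of even length $q\le n$ consists of the first $q/2$ ports of $X_j$ and their opposites.

**Pumps.** Fix a set $Q$ of $\ell_1-1$ output rows, and let $J'$ be the other $g+1-\ell_1$ output rows. Split the fuel rows into $\lceil\varphi/(\ell_1-1)\rceil$ groups of size at most $\ell_1-1$. For a group $E$, put

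$$J=Q\cup\big(\{\ell_1+1,\dots,g+1\}\setminus E\big),$$

so that $|J|\ge g+1-\ell_1$. The sets $[\ell_1]$, $J'$, $J$ and $E$ partition the rows.

For each group $E$ in turn, run the four stages below. Rows $1,\dots,\ell_1$ alternate, and the other rows are pooled with the lists shown.

| Stage | Rows in $J'$ | Rows in $J$ | Rows in $E$ | Voting rows |
|---|---|---|---|---|
| 1 | $O_j$ | $\bar X_j$ | $\bar F_j$ | $[\ell_1]\cup J'$ |
| 2 | $\bar O_j$ | $X_j$ | $\bar F_j$ | $[\ell_1]\cup J$ |
| 3 | $O_j$ | $\bar X_j$ | $\bar F_j$ | $[\ell_1]\cup J'$ |
| 4 | $\bar O_j$ | $X_j$ | null | $[\ell_1]\cup J$ |

**Reset.** Output rows are pooled with list $O_j$, and fuel rows with the null list of length $n$. Clock rows $3,\dots,\ell_2$ are pooled with $2\bar K_j$ plus the null list of length $n-k$. Split $K_1$ into equal halves $K_1'$ and $K_1''$. Rows 1 and 2 are timed as follows.

| Batch | Row 1 | Row 2 |
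|---|---|---|
| $1$ | $K_1+\bar K_1$ | $2K_2$ |
| even, from $2$ to $N-2$ | $2K_1$ | $2\bar K_2$ |
| odd, from $3$ to $N-3$ | $2\bar K_1$ | $2K_2$ |
| $N-1$ | $4\bar K_1'$ | $K_2+\bar K_2$ |
| $N$ | $4\bar K_1''$ | $2\bar K_2$ |

All output rows vote. In addition, row 2 votes in the first batch, and row 1 votes in every later batch.

Since $\varphi\le r/2$ and $\ell_1-1\ge\ell/12$, the number of stages is at most $6+24r/\ell\le27r/\ell$. Given the launch, the other patterns are fixed and the second half of the coordinates is still independent of them. So by Lemma 1 all stages exist with probability $1-o(1)$.

The total number $P$ of batches does not depend on the hash functions, and

$$P\le\frac{27r}{\ell}\cdot\frac bk\le\frac bk\log\frac bk\le d^{2\eta}.$$

Let $s(h)$ be the table in which all ports of the sets $K_j$ and $F_j$ read $h$, and all other buckets are zero.

**Lemma 2.** Start from $s(h)$ and fire the $P$ batches in order at level $h$. Then:

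1. Every batch has at least $g+1$ voting rows, and its voting ports read exactly $h$ just before it fires.
2. Only buckets of the sets $K_j$ and $F_j$ ever exceed $h$ in absolute value. The readings of $F_j$ and $O_j$ are always nonnegative.
3. The final table is $s(3h)$.

*Proof.* The launch uses each port of $F_j$ once, when it reads $h$. Afterwards $F_j$ reads $0$, while $K_j$ and $O_j$ read $h$.

Pump stages 1 and 3 empty $O_j$ for $j\in J'$ and raise $X_j$ to $h$ for $j\in J$. Stages 2 and 4 undo both changes. Each pooled voting port is used once in its stage, when it reads $h$. A null list starts from zero, keeps its buckets in $[-h,h]$, and returns them to zero. The net effect of the four stages is therefore to raise $F_j$ from $0$ to $3h$ for $j\in E$.

The reset uses each port of $O_j$ once, when it reads $h$, and leaves $F_j$ unchanged. For $j\ge3$ it raises $K_j$ from $h$ to $3h$.

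In row 2, $K_2$ reads $h$ before the first batch and again after batch $N-2$. Batch $N-1$ leaves it unchanged, and batch $N$ raises it to $3h$.

In row 1, the first batch changes nothing. Each of the next $N-3$ batches uses ports that read $h$ and flips the sign. As $N-3$ is odd, $\bar K_1$ then reads $h$. The last two batches take its two halves from $h$ to $-3h$, so $K_1$ ends at $3h$. ∎

### A.3 The server selects the scheduled batch

For each batch, let $w$ be the table in which its voting ports read $1$ and all other buckets are zero. This is well defined, because by Lemma 2 no two voting ports are opposite.

**Lemma 3.** With probability $1-o(1)$, the schedule exists and the following holds for all $h,\delta>0$. If $s$ is the table just before a batch $I$ fires in Lemma 2, then

$$
U(s+\delta w)_i=h+\delta\quad(i\in I),\qquad |U(s+\delta w)_i|\le h\quad(i\notin I).
$$

*Proof.* For $i\in I$, a majority of the readings equal $h+\delta$.

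Call a bucket *hot* if it carries a voting port of $I$ or if $|s_B|>h$. This does not depend on $h$ or $\delta$. An estimate can exceed $h$ in absolute value only if $g+1$ readings are above $h$, or $g+1$ readings are below $-h$. All such readings come from hot buckets. We consider three cases for $i\notin I$.

*Case 1: $i$ is in neither the launch nor the current stage.* Let $H$ consist of the buckets of the sets $K_j$, the sets $F_j$, and the batch $I$. It contains every hot bucket. It has at most $2n$ buckets in a fuel row and at most $2k$ in any other row.

Repeat the selection of the launch and the current stage with coordinate $i$ deleted. Call the resulting set $H^{-i}$, taking it to be empty if the selection fails. Then $H^{-i}$ is independent of the ports of $i$. In the present case $H^{-i}=H$, because deleting an unused coordinate does not change a lexicographically first choice.

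Any $g+1$ rows include at least $\ell_2$ rows that are not fuel rows. By (3) and (4), the probability that $i$ meets $H^{-i}$ in $g+1$ rows is at most

$$
2^r(2n/b)^{\varphi}(2k/b)^{\ell_2}\le4^r\,d^{-\alpha/12}\,d^{-1+11\eta}.
$$

The sum over all $d$ coordinates and $P$ batches is at most $d^{15\eta-\alpha/12}=o(1)$.

*Case 2: $i$ is in the current stage.* In a pooled or free voting row, the coordinates of a stage have distinct buckets, so the bucket of $i$ carries no voting port of $I$. Hence:

- In the launch no bucket exceeds $h$ in absolute value, so $i$ has hot buckets only in clock rows.
- In a pump stage, $i$ has hot buckets only in the rows $[\ell_1]\cup E$.
- In the reset, $i$ has hot buckets only in clock rows.

By (4), each of these counts is at most $g$.

*Case 3: $i$ is in the launch, and the current stage is a later one.* First consider readings above $h$. The readings of $i$ in output rows are nonpositive. Among the other $g+1$ rows, one has a bucket of $i$ that is not hot:

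- row $\ell_2$ during a pump stage;
- row 1 in the first batch of the reset;
- row 2 in every later batch of the reset.

So at most $g$ readings are above $h$.

Now consider readings below $-h$. The readings of $i$ in fuel rows are nonnegative. To have $g+1$ readings below $-h$, the coordinate must therefore have at least $g+1-\ell_2=\varphi$ output buckets that carry voting ports of $I$.

Condition on the launch and on the existence of the current stage. In each row with list $O_j$, permute the buckets of $O_j$, adjusting signs so that $O_j$ maps to itself. This preserves the law of the second half of the coordinates. It also preserves which sequences of coordinates have the pattern. The batches that use the output buckets of $i$ in these rows are thus independent and uniform on $[N]$.

The probability that $\varphi$ of them equal $I$ is at most $2^gN^{-\varphi}\le d^{\eta-\alpha/6}$. The sum over the $nP\le d^{3\eta}$ choices of $i$ and $I$ is $o(1)$. ∎

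### A.4 Proof of Theorem 1

**Driving the schedule.** Put $\delta=\lambda\rho$ and repeat the schedule periodically. Write $I_t$ and $w_t$ for the batch and voting table of round $t$. Define

$$
h_t=3^{\lfloor(t-1)/P\rfloor}\delta,\qquad \tilde s_0=s(\delta),\qquad \tilde s_t=\tilde s_{t-1}-h_tS\mathbf 1_{I_t}.
$$

By Lemma 2, each period starts from the table $s(h_t)$. Suppose the attacker arranges that $\lambda v_t=y_t$, where

$$
y_1=\tilde s_0+\delta w_1,\qquad y_{t+1}=\delta\,(w_{t+1}-w_t+S\mathbf 1_{I_t}).
$$

We claim that $z_t=\tilde s_{t-1}+\delta w_t$ for all $t$. This holds for $t=1$. If it holds for $t$, Lemma 3 gives

$$
\Delta_t=(h_t+\delta)\mathbf 1_{I_t},\qquad s_t=\tilde s_t+\delta(w_t-S\mathbf 1_{I_t}), \tag{5}
$$

whatever the tie rule. Adding $y_{t+1}$ proves the claim for $t+1$.

A batch uses each bucket at most four times, so $\|y_t\|_\infty\le6\delta$ for all $t$. Since $U$ is odd, the inputs $-y_t$ produce the updates $-\Delta_t$. The two resulting models are at $\ell_1$ distance

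$$2k\sum_{t\le T}(h_t+\delta)\ge2kh_T .$$

One of them is thus at least $kh_T$ from the benign model, which is the claimed bound. It remains to realize both inputs within the budget. With $y_0=0$, we must solve

$$
S\epsilon_t=\pm(y_t-\beta y_{t-1})/\lambda-Su_t. \tag{6}
$$

**Writing a table is cheap.** The diagonal entries of $SS^\top$ have mean $d/b$ and variance at most $d/b$. The other entries have mean zero and variance at most $d/b^2$. Hence

$$\mathbb E\|SS^\top-(d/b)I\|_F^2\le2r^2d .$$

With probability at least $1-8r^2b^2/d=1-o(1)$, it follows that $SS^\top\succeq\frac d{2b}I$. On this event, every table $y$ equals $Sx$ for some $x$ with

$$\|x\|_2\le b\sqrt{2r/d}\,\|y\|_\infty. \tag{7}$$

**The honest sketches are small.** For the zero oracle there is nothing to prove, at any horizon. Otherwise, for a fixed $u$ with $\|u\|_2\le L$, Hoeffding's inequality for the signs gives

$$\Pr\big(\|Su\|_\infty>Ld^{1/10}\big)\le2rb\exp(-d^{1/5}/2).$$

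The trajectory prescribed by (5) depends on the sketch only through the $kP$ indices in the schedule. There are at most $d^{kP}\le\exp(d^{1/100})$ sequences of such indices. Each sequence, sign and round determines a fixed vector $u_t$. A union bound shows that, with probability $1-o(1)$, all these vectors satisfy $\|Su_t\|_\infty\le Ld^{1/10}$ for $t\le\exp(d^{1/10})$.

By (7) and $L\le\rho d^{1/3}$, equation (6) now has a solution with

$$
\|\epsilon_t\|_2\le b\sqrt{2r/d}\,\big(12\rho+Ld^{1/10}\big)\le13\sqrt{2r}\;d^{\,\eta-1/15}\rho\le\rho. \qquad∎
$$

### A.5 Proofs of Theorem 2 and Corollary 1

**Expansion.** Reveal the $rq$ buckets of $q\le n_0$ given coordinates one at a time. Each repeats an earlier bucket with conditional probability at most $n_0/b$. The probability of at least $rq/8$ repeats is therefore at most

$$2^{rq}(n_0/b)^{rq/8}\le d^{-2q}.$$

By a union bound, with probability at least $1-2/d$, every set of $q\le n_0$ coordinates has at most $rq/8$ repeats. Assume this from now on.

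**One epoch.** Cut a run into epochs of $\lfloor n_0/k\rfloor$ rounds. At most $n_0$ coordinates are selected in an epoch. Let $x^t$ be the sum of the epoch's updates up to round $t$. Let $y^t$ be the memory at the start of the epoch plus the epoch's inputs $\lambda v$ up to round $t$. Then $z_t=y^t-Sx^{t-1}$. Put

$$M_i=\max_t|x_i^t|,\qquad Y_B=\max_t|y_B^t| .$$

When $i$ is selected, its own contribution cancels, and

$$
x_i^t=\operatorname*{median}_{B\ni i}\ S_{Bi}\Big(y_B^t-\sum_{i'\ne i}S_{Bi'}x_{i'}^{t-1}\Big).
$$

So at least $r/2$ buckets $B$ of $i$ satisfy

$$M_i\le Y_B+\sum_{i'\in B,\ i'\ne i}M_{i'} . \tag{8}$$

Order the selected coordinates by decreasing $M_i$, and call the first one in each bucket its *leader*. Let $\nu_i$ be the number of buckets of $i$ that $i$ does not lead. The first $q$ of the numbers $\nu_i$ sum to at most $rq/8$. Summation by parts gives

$$Z:=\sum_i\nu_iM_i\le r\|M\|_1/8 .$$

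Each $i$ leads at least $r/2-\nu_i$ buckets that satisfy (8). Summing (8) over these buckets, each of which has only one leader, gives

$$\tfrac r2\|M\|_1-Z\le\|Y\|_1+Z .$$

Hence $r\|M\|_1\le4\|Y\|_1$. The epoch moves the model by at most $4\|Y\|_1/r$, and it ends with a memory of $\ell_1$ norm at most $5\|Y\|_1$.

**All epochs.** The total input is

$$V=\lambda\sum_t\|v_t\|_1\le\frac{r\lambda T\sqrt d\,(L+\rho)}{1-\beta}.$$

In any epoch, $\|Y\|_1$ is at most the norm of the initial memory plus that epoch's share of $V$. By induction, the $j$-th epoch has $\|Y\|_1\le5^{j-1}V$. There are $\kappa\le1+2kT/n_0$ epochs, so the model moves by at most $5^\kappa V/r$. Adding the same bound for the benign run, with $\rho=0$, proves Theorem 2. ∎

**Corollary 1.** If $r\ge\eta'\log d$ and $C$ is large, then $n_0=\Theta(b)$ and $k\le n_0$. In the stated range of $T$,

$$\log\big(R_T^{\rm clip}/(\lambda\rho)\big)\le\log T+O(\log d)=O(kT/b).$$

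So Theorem 2 gives the upper bound. Also $T\ge(b/k)\log d\ge200P$, so $\lfloor(T-1)/P\rfloor\ge T/(2P)$. Theorem 1 then gives the lower bound. ∎

### A.6 Remaining statements

**Proposition 1.** Suppose the extracted median is $m>0$; the negative case is symmetric. At least $g+1$ readings are at least $m$, and their absolute values fall by $m$. Each of the at most $g$ others rises in absolute value by at most $m$. Thus $\|z\|_1$ falls by at least $m$. It follows that $\sum_t\|\Delta_t\|_1\le V$, with $V$ as in A.5. Adding the bounds for the two runs gives $rR_T^{\rm clip}$. ∎

**Equation (2).** This is the standard Count Sketch analysis. In one row, a coordinate collides with one of the top $k$ with probability at most $k/b$. By Chebyshev's inequality, the remaining coordinates contribute more than the stated error with probability at most $k/b$. The median therefore fails with probability at most

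$$2^r(2k/b)^{r/2}\le3^rd^{-1-\alpha/2}=o(1/d).$$

A union bound over the coordinates finishes the proof. ∎

**Example 1.** The first $g+1$ rows allow $(2b)^{g+1}$ combinations of ports. By the birthday bound for triples, three coordinates share a combination with probability $1-o(1)$ when $d\gg b^{2(g+1)/3}=b^{(r+1)/3}$. Take the lexicographically first such triple. By the deletion argument in Case 1 of Lemma 3, the probability that another coordinate meets its buckets in $g+1$ rows is at most $d\,2^r(3/b)^{g+1}=o(1)$. ∎

## B Limitations

Theorem 1 is asymptotic, and its constants are far from deployed parameters. It assumes fully random hash functions and exact arithmetic. The attacker acts in every round and knows the honest aggregate, as the certified-radius framework permits. We prove that the schedule exists, but we give no efficient way to find it.

The lower bound concerns the subtraction rule in the pseudocode of Panda et al. and Rothchild et al. It does not apply to implementations that zero the selected buckets, where decoding cannot increase the memory. Proposition 1 bounds the radius of the sequential variant and makes no claim about its convergence rate.
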